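\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\ttheta}{\widetilde{\theta}}

\title{A Short Proof of the Accuracy of\\ Iterative Approximate Cross-Validation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leave-one-out cross-validation (CV) requires one training run per data point.
Iterative approximate cross-validation (IACV), due to Luo, Ren and Barber,
replaces these runs with linearized ones. Their main theorem states that IACV
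tracks the exact leave-one-out iterates of gradient descent to within $O(1/n^2)$
at every iteration, and their proof works through two coupled error recursions.
In this paper, we give a simpler proof. The full-data trajectory and the
leave-one-out trajectory are both runs of IACV with perturbed gradients, so one
stability estimate controls both, and the theorem reduces to a scalar quadratic
inequality. The proof uses the original assumptions, halves the constant in the
$O(1/n^2)$ bound, and covers proximal gradient descent at the same time. It also
gives the exact worst-case error under these assumptions.
\end{abstract}

\section{Introduction}\label{sec:intro}

Leave-one-out CV \citep{stone} assesses a predictive model by refitting it $n$
times, each time with one of the $n$ data points held out. For empirical risk
minimization (ERM), each refit can be approximated by a single Newton step from
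the full-data solution \citep{beirami,wilson}. When training stops early, that
solution is not available. The IACV method of \citet{luo} handles this case by
approximating the leave-one-out models at every iteration of the solver.

\paragraph{Background: the accuracy of IACV}
Fix a data point $i\in[n]=\{1,\dots,n\}$. We abbreviate the notation of
\citet{luo} by writing
\[
x_t=\htheta^{(t)},\qquad y_t=\htheta^{(t)}_{-i},\qquad z_t=\ttheta^{(t)}_{-i}.
\]
Here $x_t$ is the $t$th iterate of gradient descent (GD) on the full dataset,
$y_t$ is the $t$th iterate with point $i$ removed, and $z_t$ is the IACV
approximation to $y_t$. Theorem~1 of that paper shows, with explicit constants,
that
\[
\|x_t-y_t\|=O(1/n)\quad\text{and}\quad\|z_t-y_t\|=O(1/n^2)
\qquad\text{uniformly in }t.
\]

\paragraph{The challenge: curvature along one trajectory}
The theorem assumes a well-conditioned Hessian only at the points $x_t$, so the
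leave-one-out update need not be a contraction. The original proof first derives
a nonlinear recursion for $\|x_t-y_t\|$, which mixes a contraction term, the
deleted gradient, and a Taylor remainder, and verifies a proposed bound by
induction. It then uses the Taylor expansion again to derive a recursion for
$\|z_t-y_t\|$, and verifies a second proposed bound by a second induction.

\paragraph{Our contribution: measuring distances from IACV}
We ask the following question:
\begin{quote}
Do both bounds follow from a single stability property of IACV itself?
\end{quote}
They do, if we take $z_t$ as the reference trajectory. The IACV update \emph{is} a
contraction on the whole space, since it uses the Hessian only at the full-data
iterates. Gradient errors therefore do not accumulate in it
(Lemma~\ref{lem:stability}). Now $x_t$ is an IACV run whose error is the deleted
gradient, and $y_t$ is an IACV run whose error is a Taylor remainder. This gives
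\begin{equation}\label{eq:key}
\|x_t-z_t\|\le a\qquad\text{and}\qquad
\|y_t-z_t\|\le c\max_{0\le s<t}\|x_s-y_s\|^2,
\end{equation}
with $a$ of order $1/n$ and $c$ a constant. By the triangle inequality,
$\|x_t-y_t\|$ never exceeds any $r$ satisfying $a+cr^2\le r$, and then
$\|y_t-z_t\|\le cr^2$. These are the two bounds of the theorem. The complete proof
is in Appendix~\ref{app:main}, and the other results of the paper are by-products
that it does not use.

\subsection{Additional Related Literature}

Our argument is nearest to that of \citet[Appendix~E.1]{luo}, which is the only
earlier proof of the theorem that we know. We use the same basic facts: the
linearized step contracts, the Taylor remainder is quadratic, and proximal maps
are nonexpansive. The second inequality in \eqref{eq:key} corresponds to the
recursion in their Step~2. Their Step~1 is no longer needed, because the estimate
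that gives this inequality also applies to $x_t$. Linearization along the training
trajectory appears earlier in \citet{hara} and \citet{wu}, whose guarantees either
assume global strong convexity or deteriorate with the number of iterations.

The tools we use are classical. Lemma~\ref{lem:stability} is a form of the
stability of contractions under perturbation, familiar from inexact gradient
methods \citep{schmidt} and from shadowing \citep{orvieto}. The reduction to a
scalar quadratic, which also supplies the worst case, is the majorant idea behind
the Newton--Kantorovich theorem \citep{ortega,gragg}. Indeed, linearizing a
recursion around a trial trajectory amounts to a Newton step on the whole
trajectory \citep{lim,gonzalez}, and IACV for GD is such a step. We do not invoke
any theorem from these works.

\section{Iterative Approximate CV and Its Perturbations}

In this section, we recall IACV and write the two exact trajectories in terms of
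its update. Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the
operator norm for matrices.

\subsection{Framework}

For $S\subseteq[n]$ and $\theta\in\bbR^p$, the objective on the data
$\calZ_S=\{Z_j\}_{j\in S}$ is
\[
F(\calZ_S;\theta)=\sum_{j\in S}\ell(Z_j;\theta)+\lambda\pi(\theta)
=g(\calZ_S;\theta)+h(\theta),
\]
where $g$ is twice differentiable in $\theta$. For GD, $g=F$ and $h\equiv0$. For
proximal gradient descent (ProxGD), $h=\lambda\pi$ is a convex function on
$\bbR^p$. Given step sizes $\alpha_t>0$, let
\[
P_t(w)=\arg\min_\theta\Big\{\frac{1}{2\alpha_t}\|\theta-w\|^2+h(\theta)\Big\}.
\]
For GD, $P_t$ is the identity. For any convex $h$ it is nonexpansive, meaning that
$\|P_t(w)-P_t(w')\|\le\|w-w'\|$ for all $w,w'$ \citep{moreau}.

For the fixed index $i$, let $f=g(\calZ_{[n]\setminus\{i\}};\cdot)$, and linearize
its gradient at the full-data iterate:
\[
G_t(\theta)=\nabla f(x_{t-1})+H_t(\theta-x_{t-1}),\qquad H_t=\nabla^2f(x_{t-1}).
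\]
The three sequences start from a common point $x_0=y_0=z_0$, and for $t\ge1$,
\begin{align*}
\text{full data:}\quad x_t&=P_t\big(x_{t-1}-\alpha_t[\nabla f(x_{t-1})
   +\nabla\ell(Z_i;x_{t-1})]\big),\\
\text{leave-one-out:}\quad y_t&=P_t\big(y_{t-1}-\alpha_t\nabla f(y_{t-1})\big),\\
\text{IACV:}\quad z_t&=P_t\big(z_{t-1}-\alpha_tG_t(z_{t-1})\big).
\end{align*}

\subsection{Perturbed Runs}

We call a sequence $(w_t)$ a \emph{perturbed run} with errors $(e_t)$ if
\[
w_t=P_t\big(w_{t-1}-\alpha_t[G_t(w_{t-1})+e_t]\big)\qquad\text{for all }t\ge1.
\]
Since $G_t(x_{t-1})=\nabla f(x_{t-1})$, the definitions show that $(x_t)$ and
$(y_t)$ are perturbed runs, with respective errors
\begin{equation}\label{eq:errors}
e^x_t=\nabla\ell(Z_i;x_{t-1})\qquad\text{and}\qquad
e^y_t=\nabla f(y_{t-1})-G_t(y_{t-1}).
\end{equation}

\section{Accuracy Guarantees for IACV}

In this section, we state the stability estimate and the main theorem, followed by
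an extension to stochastic gradient descent (SGD). The proofs are in
Appendix~\ref{app:proofs}.

\subsection{Guarantees for GD and ProxGD}

The following are Assumptions 1--3 of \citet{luo}. Each is imposed for all
$i\in[n]$ and $t\ge1$.

\begin{assumption}\label{asm:hessian}
The eigenvalues of $H_t$ lie in $[n\lambda_0,n\lambda_1]$, for constants
$\lambda_0,\lambda_1>0$.
\end{assumption}

\begin{assumption}\label{asm:gradient}
$\|\nabla\ell(Z_i;x_{t-1})\|\le\eta_i$, for a constant $\eta_i>0$.
\end{assumption}

\begin{assumption}\label{asm:lipschitz}
$\|\nabla^2f(\theta)-\nabla^2f(\theta')\|\le n\gamma\|\theta-\theta'\|$ for all
$\theta,\theta'\in\bbR^p$, for a constant $\gamma\ge0$.
\end{assumption}

\noindent The last two assumptions control the two errors in \eqref{eq:errors}.
The first makes IACV stable.

\begin{lemma}[Stability of IACV]\label{lem:stability}
Under Assumption~\ref{asm:hessian}, with $\alpha_t\le1/(n\lambda_1)$ for all $t$,
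every perturbed run with $w_0=z_0$ satisfies
\[
\|w_t-z_t\|\le\frac{1}{n\lambda_0}\max_{1\le s\le t}\|e_s\|
\qquad\text{for all }t\ge1.
\]
\end{lemma}

Applying the lemma to $(x_t)$ and $(y_t)$ gives the main result.

\begin{theorem}[Approximation Error of IACV for GD and ProxGD]\label{th:main}
Let Assumptions \ref{asm:hessian}--\ref{asm:lipschitz} hold, with
$\alpha_t\le1/(n\lambda_1)$ for all $t$. Fix $i\in[n]$, and set
$a=\eta_i/(n\lambda_0)$ and $c=\gamma/(2\lambda_0)$.
\begin{enumerate}
\item[(a)] If $r>0$ satisfies $a+cr^2\le r$, then $\|x_t-y_t\|\le r$ and
$\|z_t-y_t\|\le cr^2$ for all $t\ge1$.
\item[(b)] In particular, if $\gamma<2\lambda_0$ and
$n\ge4\|\eta\|_\infty/(2\lambda_0-\gamma)$, then for all $t\ge1$,
\[
\|\htheta^{(t)}-\htheta^{(t)}_{-i}\|\le\frac{2\eta_i}{(2\lambda_0-\gamma)n}
\qquad\text{and}\qquad
\|\ttheta^{(t)}_{-i}-\htheta^{(t)}_{-i}\|
\le\frac{2\gamma\eta_i^2}{\lambda_0(2\lambda_0-\gamma)^2n^2}.
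\]
\end{enumerate}
\end{theorem}

\noindent Part (b) is Theorem~1 (for GD) and Theorem~6 (for ProxGD) of
\citet{luo}, with their numerator $4\gamma\eta_i^2$ improved to $2\gamma\eta_i^2$.
Part (a) shows that the condition $\gamma<2\lambda_0$ can be dropped. A suitable
$r$ exists exactly when $4ac\le1$, that is, when
\begin{equation}\label{eq:threshold}
n\ge2\gamma\eta_i/\lambda_0^2,
\end{equation}
and the smallest choice is then $r_*=2a/(1+\sqrt{1-4ac})$.

\paragraph{Can these bounds be improved?}
Under Assumptions \ref{asm:hessian}--\ref{asm:lipschitz}, the time-uniform bounds
$r_*$ and $cr_*^2$ and the threshold \eqref{eq:threshold} are all optimal. Given
$n\ge2$ and $\lambda_0,\gamma,\eta_1>0$, take $p=1$, no penalty, and
\[
\ell(Z;\theta)=\frac{n}{n-1}\Big(\frac{\lambda_0\theta^2}{2}
-\frac{\gamma\theta^3}{6}\Big)+Z\theta,
\qquad (Z_1,\dots,Z_n)=(\eta_1,-\eta_1,0,\dots,0).
\]
Start at $0$ with $\alpha_t=1/(n\lambda_0)$. Then $x_t\equiv0$, and the
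assumptions hold with $\lambda_1=\lambda_0$ and $\eta_i\equiv\eta_1$. For $i=1$ we
have $f'(\theta)=n\lambda_0(\theta-a-c\theta^2)$, so $z_t=a$ and
$y_t=a+cy_{t-1}^2$ for $t\ge1$. If \eqref{eq:threshold} holds, then $y_t$
increases to the smallest fixed point $r_*$, and $y_t-z_t\to cr_*^2$. Otherwise
there is no fixed point, and both errors tend to infinity.

\subsection{Guarantees for SGD}

For SGD, $h\equiv0$ and step $t$ uses a batch $S_t$, where the batches are i.i.d.\
and contain each index with probability $K/n$. In the definitions above, $f$
becomes $f_t=F(\calZ_{S_t\setminus\{i\}};\cdot)$ at step $t$, and the term
$\nabla\ell(Z_i;x_{t-1})$ is present only when $i\in S_t$. Expectations are over
the batches.

\begin{assumption}\label{asm:sgd}
There are constants $\lambda_0,\gamma,\eta_i>0$ and $\beta\ge1$ such that, for all
$i\in[n]$ and $t\ge1$, with $d=y_{t-1}-x_{t-1}$:
\begin{enumerate}
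\item[(i)] $\bbE\|(\I_p-\alpha_tH_t)v\|\le(1-\alpha_tK\lambda_0)\,\bbE\|v\|$ for
every vector $v$ determined by $S_1,\dots,S_{t-1}$;
\item[(ii)] $\bbE\|\nabla\ell(Z_i;x_{t-1})\|\le\eta_i$;
\item[(iii)] $\bbE\sup_{\tau\in[0,1]}\|(\nabla^2f_t(x_{t-1}+\tau d)-H_t)d\|
\le\gamma K\,\bbE\|d\|^2$;
\item[(iv)] $\bbE\|d\|^2\le\beta(n/K)(\bbE\|d\|)^2$.
\end{enumerate}
\end{assumption}

\noindent Conditions (ii)--(iv) are Assumptions 6--8 of \citet{luo}. Condition (i)
is stronger than their Assumption~5, which covers only $v=d$, although it follows
from the sufficient condition they give for that assumption. Some strengthening is
necessary. Their proof also applies the inequality to $v=y_{t-1}-z_{t-1}$, and
Appendix~\ref{app:other} shows that the second bound below can fail if only $v=d$
is assumed.

\begin{theorem}[Approximation Error of IACV for SGD]\label{th:sgd}
Let Assumption~\ref{asm:sgd} hold, with $\alpha_t\le1/(K\lambda_0)$ for all $t$,
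$\gamma\beta<2\lambda_0$, and $K\ge4\|\eta\|_\infty/(2\lambda_0-\gamma\beta)$.
Then for all $i\in[n]$ and $t\ge1$,
\[
\bbE\|x_t-y_t\|\le\frac{2\eta_i}{(2\lambda_0-\gamma\beta)n}
\qquad\text{and}\qquad
\bbE\|z_t-y_t\|\le
\frac{4\gamma\beta\eta_i^2}{\lambda_0(2\lambda_0-\gamma\beta)^2nK}.
\]
\end{theorem}

\noindent These are the bounds of \citet[Theorem~3]{luo}.

\section{Limiting Behavior of IACV}

We return to GD and ProxGD, and suppose that $x_t$ converges to $\htheta$. The
Newton step (NS) estimator $\ttheta^{\mathrm{NS}}_{-i}$ minimizes the sum of $h$
and the second-order Taylor polynomial of $f$ at $\htheta$. Regarded as a constant
sequence, it is a third perturbed run, whose errors tend to zero. This recovers
Theorems 5 and 8 of \citet{luo}, which assume a constant step size.

\begin{theorem}[Convergence of IACV to NS]\label{th:limit}
Let Assumption~\ref{asm:hessian} hold, with $\alpha_t\le1/(n\lambda_1)$ for all
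$t$ and $\sum_t\alpha_t=\infty$. If $x_t\to\htheta$ and $\nabla^2f$ is continuous,
then $z_t\to\ttheta^{\mathrm{NS}}_{-i}$.
\end{theorem}

\section{Conclusion and Discussions}

We have derived the accuracy of IACV from its stability under gradient errors.
Measuring distances from the IACV trajectory separates the deleted gradient from
the Taylor remainder. As a result, the Taylor expansion is used once, the step
sizes and proximal maps enter only in Lemma~\ref{lem:stability}, and the constants
come from solving $a+cr^2\le r$.

For GD and ProxGD the resulting bounds are optimal. For SGD we still rely on the
moment condition in Assumption~\ref{asm:sgd}(iv), and we do not settle the
question of \citet{luo} of whether the rate $1/(nK)$ improves to $1/n^2$ at late
iterations.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of the main theorem}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
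Let $\rho_t=\alpha_tn\lambda_0\in(0,1]$. The symmetric matrix $\I_p-\alpha_tH_t$
has its eigenvalues in $[0,1-\rho_t]$, and $P_t$ is nonexpansive, so
\begin{equation}\label{eq:one-step}
\|w_t-z_t\|\le\|(\I_p-\alpha_tH_t)(w_{t-1}-z_{t-1})-\alpha_te_t\|
\le(1-\rho_t)\|w_{t-1}-z_{t-1}\|+\rho_t\frac{\|e_t\|}{n\lambda_0}.
\end{equation}
This weighted average is at most
$\max\{\|w_{t-1}-z_{t-1}\|,\ \|e_t\|/(n\lambda_0)\}$. Iterating from $w_0=z_0$
gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
With $d=y_{t-1}-x_{t-1}$, Assumptions \ref{asm:gradient} and \ref{asm:lipschitz}
bound the errors \eqref{eq:errors} by
\[
\|e^x_t\|\le\eta_i,\qquad
\|e^y_t\|=\Big\|\int_0^1\big(\nabla^2f(x_{t-1}+\tau d)-H_t\big)d\;\mathrm{d}\tau\Big\|
\le\frac{n\gamma}{2}\|d\|^2.
\]
Hence Lemma~\ref{lem:stability} gives \eqref{eq:key}: for all $t\ge1$,
\[
\|x_t-z_t\|\le a,\qquad \|y_t-z_t\|\le c\max_{0\le s<t}\|x_s-y_s\|^2.
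\]
If $\|x_s-y_s\|\le r$ for all $s<t$, it follows that $\|y_t-z_t\|\le cr^2$ and
$\|x_t-y_t\|\le a+cr^2\le r$. Since $x_0=y_0$, part (a) holds by induction.

For part (b), take $r=a/(1-c)=2\eta_i/((2\lambda_0-\gamma)n)$. The conditions on
$\gamma$ and $n$ give $0<r\le1/2$, so $a+cr^2\le a+cr=r$. The two stated bounds
are $r$ and $cr^2$.
\end{proof}

\subsection{Proofs of the SGD and convergence results}\label{app:other}

\begin{proof}[Proof of Theorem~\ref{th:sgd}]
By (i), the bound \eqref{eq:one-step} holds in expectation for $w=x$ and $w=y$,
with $K$ in place of $n$. Thus
$\bbE\|w_t-z_t\|\le\max_{s\le t}\bbE\|e_s\|/(K\lambda_0)$ for both runs. Since
$S_t$ is independent of $x_{t-1}$, condition (ii) gives
$\bbE\|e^x_t\|\le K\eta_i/n$. The mean value inequality for
$\tau\mapsto\nabla f_t(x_{t-1}+\tau d)-\tau H_td$, together with (iii) and (iv),
gives $\bbE\|e^y_t\|\le\gamma\beta n(\bbE\|d\|)^2$.

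Therefore \eqref{eq:key}, and with it part (a) of Theorem~\ref{th:main}, holds for
the norm $\bbE\|\cdot\|$ with $a=\eta_i/(n\lambda_0)$ and
$c=\gamma\beta n/(K\lambda_0)$. Take $r=2\eta_i/((2\lambda_0-\gamma\beta)n)$. The
condition on $K$ gives $r\le K/(2n)$, so
$a+cr^2\le a+\gamma\beta r/(2\lambda_0)=r$. The stated bounds are $r$ and $cr^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:limit}]
Let $G_\infty(\theta)=\nabla f(\htheta)+\nabla^2f(\htheta)(\theta-\htheta)$. By
continuity, $\nabla^2f(\htheta)\succeq n\lambda_0\I_p$, so
$w=\ttheta^{\mathrm{NS}}_{-i}$ is well defined. Its optimality condition
$-G_\infty(w)\in\partial h(w)$ says that $w=P_t(w-\alpha_tG_\infty(w))$ for every
$t$. The constant sequence $w$ is thus a perturbed run with errors
$e_t=G_\infty(w)-G_t(w)\to0$. Inequality \eqref{eq:one-step} does not require
$w_0=z_0$, so for any $\epsilon>0$ and all large $t$,
\[
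(\|w-z_t\|-\epsilon)_+\le(1-\rho_t)(\|w-z_{t-1}\|-\epsilon)_+.
\]
Since $\sum_t\rho_t=\infty$, we get $\limsup_t\|w-z_t\|\le\epsilon$ for every
$\epsilon>0$.
\end{proof}

\paragraph{Can Assumption~\ref{asm:sgd}(i) be restricted to $v=d$?}
It cannot. Take $K=n=24$, so that every batch is the full dataset, and let
$\delta=1/n$. With $p=2$, no penalty, and initial point $0$, set
\[
\ell(Z;\theta)=\frac{n}{n-1}\Big(\frac{\theta_1^2}{2}+\frac{|\theta_2|^3}{12}\Big)
+Z^\top\theta,\qquad Z_j=(-1)^j\,n\,(2\delta,\ \delta^2/4).
\]
Then $x_t\equiv0$ and $\nabla^2f_t(\theta)=n\,\mathrm{diag}(1,|\theta_2|/2)$.
Conditions (ii)--(iv) hold with $\eta_i=3$, $\gamma=1/2$ and $\beta=1$. With
$\lambda_0=1/2$, the conditions on $\gamma\beta$ and $K$ in Theorem~\ref{th:sgd}
hold as well.

By symmetry, let $i$ be even. For any step sizes with
$\sigma_t=n\alpha_t\in(0,1]$, the coordinates of $y_t=(u_t,q_t)$ satisfy
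\[
u_t=u_{t-1}+\sigma_t(2\delta-u_{t-1}),\qquad
q_t=q_{t-1}+\sigma_t(\delta^2-q_{t-1}|q_{t-1}|)/4.
\]
Since $0\le(\delta^2-q^2)/4\le\delta-q$ for $q\in[0,\delta]$, induction gives
$0\le2q_t\le u_t\le2\delta$. For $d=y_{t-1}$ we therefore have
\[
\|(\I_2-\alpha_tH_t)d\|=\|(1-\sigma_t)d+\sigma_t(0,q_{t-1})\|
\le(1-\sigma_t/2)\|d\|,
\]
which is (i) for $v=d$. However, when $\alpha_t\equiv1/n$, the second coordinate
of $z_t$ equals $t\delta^2/4$, and so $\|z_t-y_t\|\to\infty$.

\end{document}
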